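# Many States, One Response: The Half-Risk Window for Counterfactual Harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage patient model, the pairwise transport bound on counterfactual harm can exceed the sharp bound, because one terminal response must serve every intermediate state. Qi and Xiong exhibit this gain at terminal risk $1/2$. We ask how far from $1/2$ it can survive when the states are small. Suppose that each state has pooled mass at most $\mu$ and that its probabilities in the two arms differ by a factor of at most $\Lambda>1$. If a fixed majority of the pooled mass has risk on one side of $1/2$, at distance at least $(1+o(1))\log\Lambda/(4\log(1/\mu))$, the gain is exactly zero and sorting computes the sharp bound. The constant $1/4$ is optimal. When all risks lie on one side, the window narrows to order $\mu$, and deciding whether there is a gain is strongly NP-hard at that scale. We also determine the largest gain at every value of the largest pooled mass, for arbitrary risks and state counts. It never exceeds $1/6$.

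## 1 Introduction

The transition probabilities of a patient simulator do not determine how many patients would have an adverse outcome under treatment $A$ and avoid it under $B$. Qi and Xiong [1] bound this fraction when treatment acts through a categorical intermediate state and both arms share the terminal response. Optimizing each pair of states separately gives an outer bound. The sharp bound can be smaller, since the pairwise optima need not come from one response law. We call the difference the *gain*.

Their leading example has three equally likely states of risk $1/2$ and gain $1/6$. Their native simulator comparisons show no gain, either because one state dominates or because the arms reach disjoint sets of active states. Neither explanation covers a detailed simulator with many small states shared by both arms. Such a model has many compatibility constraints, and one might expect a positive gain to be the rule. We therefore ask: **how far from risk $1/2$ can a gain survive as the states become small?**

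The answer depends on the pooled median risk. An optimal transport plan can be chosen so that all its odd cycles pass through the median state. If the median is separated from $1/2$, we reroute the plan so that the obstruction lies on one long odd cycle, where a shared response can meet every pairwise optimum. Unequal arm probabilities can force the mass along this cycle to grow geometrically. This produces a logarithmic window.

All results concern the two-stage binary-outcome model with known probabilities. Theorem 1 gives the size of the gain, and Theorem 2 gives the window. Section 5 treats one-sided risks, random models and stage dependence. Table 1 lists the guarantees, and the appendices contain the proofs.

## 2 Model, information and three upper bounds

Let $\alpha,\beta$ be the laws of the intermediate states $S^A,S^B\in[n]$, and let $p_i$ be the adverse-outcome risk at state $i$. A mechanism consists of a coupling $C\in\Pi(\alpha,\beta)$ and an independent response vector $Z\in\{0,1\}^n$ with law $Q$ and mean $p$. The outcomes are $Y^a=Z_{S^a}$, and harm is
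$$H(C,Q)=\sum_{i,l}C_{il}\,\mathbb E_Q[Z_i(1-Z_l)].$$
Its sharp range is $[L,U]$. The lower endpoint is known for every $n$: $L=\min_C\sum C_{il}(p_i-p_l)_+$ [1, Theorem 1].

Put $h_{il}=\min(p_i,1-p_l)$ and define
$$U_{\rm pair}=\max_C\sum_{i\ne l}C_{il}h_{il},\qquad U_\star=\max_C\sum_{i,l}C_{il}h_{il}.$$
Then $U\le U_{\rm pair}\le U_\star$, and the gain is $U_{\rm pair}-U$. Write $\alpha(p>s)=\sum_{i:p_i>s}\alpha_i$, and similarly for other events. Classical rearrangement, recalled in Appendix A, gives
$$U_\star=\int_0^1\min\{\alpha(p>s),\beta(p<1-s)\}\,ds=\alpha^Tp-\int_0^1(-G(s))_+\,ds,\tag{1}$$
where
$$G(s)=\beta(p<1-s)-\alpha(p>s).$$

The pooled law is $w=(\alpha+\beta)/2$, and the *mesh* is $\mu=\max_iw_i$. We discard states with $w_i=0$ and sort so that $p_1\le\dots\le p_n$. The *pooled median state* is the first $j$ with $w_1+\dots+w_j\ge1/2$.

For one uniform seed $V\in[0,1)$, call $Z_i=\mathbf 1\{V<p_i\}$ a *forward* response and $Z_i=\mathbf 1\{V\ge1-p_i\}$ a *reverse* response. Oppositely oriented states attain $h_{il}$. Equally oriented states attain $(p_i-p_l)_+$, a loss of
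$$\min\{p_i,\,p_l,\,1-p_i,\,1-p_l\}\le1/2.\tag{2}$$

## 3 The largest gain at each mesh

**Theorem 1 (Median localization and exact worst gain).** In every model, with $j$ the pooled median state,
$$U_\star-U\le w_j\min(p_j,1-p_j).$$
Over all models of mesh $\mu$, with any number of states and any risks,
$$\max\,(U_{\rm pair}-U)=\min\{\mu/2,\ (1/2-\mu)_+\}.$$

The peak is $1/6$, at $\mu=1/3$. In [1] the bound $1/6$ requires every risk to equal $1/2$. The case $\mu\ge1/2$ recovers their dominant-state result.

**Proof idea.** Match low risks in one arm with high risks in the other. Orient states below the median forward and those above it in reverse. Only pairs containing the median can then lose anything. A second construction, centered on the heaviest state, gives the decreasing branch. Appendix A supplies both arguments and the extremal models.

Those models have pooled median risk $1/2$. At that median, a gain can therefore persist at every mesh.

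## 4 Exact bounds outside the half-risk window

### 4.1 The threshold

A model has *overlap* $\Lambda$ if $\Lambda^{-1}\le\alpha_i/\beta_i\le\Lambda$ for all $i$. It has *margin* $(\gamma,\kappa)$ if
$$w(p\le1/2-\gamma)\ge1/2+\kappa\quad\text{or}\quad w(p\ge1/2+\gamma)\ge1/2+\kappa.$$
The remaining risks are unrestricted and may equal $1/2$.

**Theorem 2 (Logarithmic window).** Let $\Lambda>1$, $0<\gamma<1/2$ and $\kappa>0$.

(a) Every model with overlap $\Lambda$, margin $(\gamma,\kappa)$ and
$$\mu\le\frac{\Lambda-1}{320\,\Lambda^{9/2}}\ \kappa\,\Lambda^{-1/(4\gamma)}$$
satisfies $U=U_{\rm pair}=U_\star$.

(b) Suppose $\kappa\le1/6$ and $\Lambda^{1/(4\gamma)-3/2}\ge4$. Some model with overlap $\Lambda$, margin $(\gamma,\kappa)$ and
$$\mu\le4\Lambda^{3/2}\ \kappa\,\Lambda^{-1/(4\gamma)}$$
satisfies $U<U_{\rm pair}$.

The critical mesh is thus $\kappa\Lambda^{-1/(4\gamma)}$, up to factors depending only on $\Lambda$. Fix $\Lambda$ and $\kappa\le1/6$. As $\mu\to0$, the supremum of the distances $\gamma$ that permit a gain at mesh at most $\mu$ is
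$$(1+o(1))\,\frac{\log\Lambda}{4\log(1/\mu)}.$$
Overlap cannot be dropped. For fixed $\gamma<1/6$, letting $\Lambda$ grow in (b) gives a gain at arbitrarily small mesh.

### 4.2 A certificate for exactness

Part (a) follows from a criterion that needs overlap only in aggregate, on one set of states. Write $r_k=k/(2k+1)$.

**Proposition 3 (Odd-cycle certificate).** Let $k\ge1$, $0\le a\le r_k$ and $R\subseteq I=\{i:a\le p_i\le r_k\}$. Suppose $x=\alpha(R)$ and $y=\beta(R)$ are positive, and put $\lambda=\max(x/y,y/x)$. If
$$\max(x,y)\le\min\{\alpha(I),\beta(I),G(s)\}\quad\text{for almost all }s\in(a,1-a)$$
and
$$\mu\le\frac{\min(x,y)}{40(1+\lambda+\dots+\lambda^{k+1})},$$
then $U=U_\star$.

**Why the bound is attainable.** The condition on $G$ lets us detach $R$ without reducing (1). The other states receive forward or reverse responses, which leaves mass at most $2\mu$ badly matched. We spread $R$ around an odd cycle whose neighboring positions use disjoint arcs of the seed. Because the cycle is odd, it can absorb both the badly matched mass and the error caused by keeping states whole. Appendix B gives the flows explicitly.

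**Why exponentially small states are needed.** Suppose $N$ equal states each send $\Lambda$ times what they receive, and their surplus must go to states forced to share one response. Each of the $N$ states is then within about $\log_\Lambda N$ steps of that response. A divisibility obstruction creates an odd cycle of at most about twice this length. Attaining $U_\star$ would give each of its edges agreement probability about $2\gamma$. These probabilities must sum to at least one. Appendix C turns this into the counterexample.

## 5 Extensions

### 5.1 One-sided risks

If all risks lie below $1/2$, overlap is unnecessary and the window is linear in the mesh. Note that $1/2-r_k=1/(4k+2)$.

**Theorem 4 (Linear window and hardness).** Suppose $p_i\le r_k$ for all $i$.

(a) If $k=1$, so that all risks are at most $1/3$, then $U=U_{\rm pair}$.

(b) If $\mu\le1/(40(k+2))$, then $U=U_{\rm pair}=\alpha^Tp$. For $k\ge2$, a gain is possible at $\mu=1/(2k-1)$.

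(c) With $k$ part of the input, deciding whether $U=U_{\rm pair}$ is strongly NP-hard, even when $n=2k+1$, $w$ is uniform and every risk equals $r_k$. Unless P = NP, no algorithm computes $U$ within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

At constant risk $1/2$, the endpoint depends only on $w$ and has a fully polynomial approximation scheme [1]. Part (c) shows that neither property extends to constant risk $1/2-1/(2n)$, the second assuming P ≠ NP. The proofs are in Appendix D.

### 5.2 Random models

Dirichlet state laws with uniform risks are used as test instances in [1]. With risks uniform on $[0,1]$ the pooled median tends to $1/2$, so there is no fixed margin. Sampling fluctuations nevertheless provide the certificate.

**Corollary 5 (Typical exactness).** Let $\alpha$ and $\beta$ be Dirichlet$(1,\dots,1)$ and let the $p_i$ be uniform on $[0,1]$, all independent. Then $\Pr(U=U_{\rm pair}=U_\star)\to1$ as $n\to\infty$.

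### 5.3 A universal dependence budget

Following [1], allow a joint law $J$ of the state pair and $Z$, with marginals $C,Q$ and $\operatorname{TV}(J,C\otimes Q)\le\rho$.

**Proposition 6 (Extremality of the three-state example).** Every model satisfies $U\ge\frac23U_{\rm pair}+\frac13L$. At $\rho=1/3$, harm $U_{\rm pair}$ is attainable while preserving both arm-specific state–outcome tables. Neither constant can be improved.

Appendix E proves Corollary 5 and Proposition 6.

## 6 Related work

The model and the comparison of $U$ with $U_{\rm pair}$ are from Qi and Xiong [1]. They determine $U$ for three states, for a dominant state, for constant risk $1/2$, and for uniform laws with constant risk. We reuse their opposite-threshold responses and their rerouting through a heavy state. Their uniform cyclic construction is the closest precedent for our odd cycle.

Tofighi [2] characterizes when joint and pairwise bounds coincide for a related ordinal estimand. His criterion is a feasibility problem over full response laws at each optimal transport vertex, and he gives a sufficient condition based on a forest support. Our conditions are inequalities in the given probabilities and apply when odd cycles are unavoidable. Sharp bounds with binary mediators appear in [3, 4]. Haugh and Singal [5] observe incompatibility of pairwise responses in dynamic models.

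Several tools are classical. The odd-cycle inequality belongs to the theory of the cut polytope [6], and placing disjoint arcs on adjacent vertices is circular coloring [7]. Our rounding is an elementary Steinitz-type rearrangement, and the radius estimate resembles the Moore bound. The last step of the hardness proof is a standard 3-PARTITION encoding [8] of the stock size problem [9].

## 7 Limitations and responsible use

**Table 1. Scope of the results.**

| Model class | Guarantee |
|---|---|
| Any model of mesh $\mu$ | Worst gain is exactly $\min\{\mu/2,(1/2-\mu)_+\}$ |
| Overlap $\Lambda$ and margin $(\gamma,\kappa)$ | Formula (1) is sharp below a mesh of order $\kappa\Lambda^{-1/(4\gamma)}$ |
| All risks at most $1/2-\gamma$ | No gain below a mesh of order $\gamma$; none at all if $\gamma\ge1/6$ |
| Dependence budget $\rho\ge1/3$ | The pairwise value is attainable |

Theorem 2 concerns exact equality. The gains in part (b) are positive but, by Theorem 1, at most $\mu/2$. The prefactors $40$ and $320$ are not optimized, so the sufficient conditions require many states. We give no general formula inside the window and report no experiments.

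An attained upper bound shows that the stated information cannot exclude that much harm. It does not show that the harm occurs. All conclusions depend on complete mediation and on the stated independence or dependence budget.

## A Sorting and the size of the gain

**Symmetries.** Exchanging the arms subtracts $(\alpha-\beta)^Tp$ from each of $U,U_{\rm pair},U_\star$. Exchanging the arms and replacing $p$ by $1-p$ preserves all three. Each operation separately therefore preserves their differences. Almost everywhere, exchanging arms replaces $G(s)$ by $G(1-s)$, and complementing risks replaces it by $-G(1-s)$.

We also use the fact that a coupling with zero diagonal exists whenever $\mu\le1/2$ [1, Appendix C].

**Lemma A (Opposite-order coupling).** Let $\alpha,\beta$ be nonnegative vectors, each of total mass $T$. Let $j$ be the first index with $\sum_{i\le j}(\alpha_i+\beta_i)\ge T$. Then (1) holds, and some maximizing coupling is supported on pairs with $\min(i,l)\le j\le\max(i,l)$.

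*Proof.* Since $h_{il}=\int_0^1\mathbf 1\{p_i>s,\ p_l<1-s\}\,ds$, the integral in (1) bounds the value of every coupling. Equality holds exactly when these two events are nested, up to null sets, for almost all $s$.

Lay the masses $\alpha_i$ along $[0,T]$ from the left and the masses $\beta_l$ from the right, and couple by overlap. Both events are intervals ending at $T$, so they are nested. The indices below $j$ in the two arms occupy intervals at opposite ends, of total length at most $T$. They are therefore never paired. The same holds for the indices above $j$. ∎

**Proof of Theorem 1.** Take the coupling of Lemma A. Orient states below $j$ forward and states above $j$ in reverse. Let $c_-$ and $c_+$ be the masses of pairs joining $j$ to lower and higher states. Then $2C_{jj}+c_-+c_+=2w_j$. With the better orientation of $j$, the equally oriented pairs have mass $C_{jj}+\min(c_-,c_+)\le w_j$. All of them contain $j$, so (2) gives the first claim and the bound $\mu/2$.

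Next let $w_v=\mu$. Among maximizers for $U_{\rm pair}$, choose $C$ with the least mass outside row and column $v$. This outside mass equals $1-2\mu+C_{vv}$.

Suppose both the outside mass and $C_{vv}$ are positive. Move equal mass from an outside cell $(i,l)$ and from $(v,v)$ to $(i,v)$ and $(v,l)$. The objective does not decrease, because
$$h_{iv}+h_{vl}=\min\{p_i+p_v,\ p_i+1-p_l,\ 1,\ 2-p_v-p_l\}\ge h_{il}.$$
This contradicts minimality. Hence the outside mass is $(1-2\mu)_+$. Orienting $v$ forward and all other states in reverse loses at most $(1/2-\mu)_+$.

**Attainability.** For $\mu\ge1/2$ there is nothing to prove. Otherwise take $\alpha=\beta=w$ as follows.

- For $\mu\le1/3$, use three states of mass $\mu$ and risk $1/2$. Divide the remaining mass equally between risks $0$ and $1$, in states of mass at most $\mu$.
- For $1/3<\mu<1/2$, use masses $(\mu,\mu,1-2\mu)$, all of risk $1/2$.

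Couple the half-risk states with zero diagonal, and match risk $0$ with risk $1$. This gives $U_{\rm pair}=1/2$. For every possible response vector, $w(Z=1)$ differs from $1/2$ by at least $\mu/2$ in the first case and $1/2-\mu$ in the second. Given $Z$, harm is at most $\min\{w(Z=1),w(Z=0)\}$. Both bounds are therefore attained. ∎

## B The attaining mechanism

**Lemma B (Nested rounding).** Let $\alpha(R)=x>0$ and $\beta(R)=y>0$. There are increasing sets $R_t$, $0\le t\le1$, with $R_0=\varnothing$, $R_1=R$ and
$$0\le tx-\alpha(R_t)\le4\mu,\qquad0\le ty-\beta(R_t)\le4\mu.$$

*Proof.* The excesses $\alpha_iy-\beta_ix$ sum to zero over $R$. Consume the states continuously, starting with those of zero excess, one at a time. Then consume one state of positive excess and one of negative excess together, at rates that cancel their excesses. Replace each state when it is exhausted.

The consumed mass is always $t(x,y)$ for some $t$, and at most two states are partly consumed. Let $R_t$ contain the exhausted states, and use $\alpha_i,\beta_i\le2\mu$. ∎

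**Proof of Proposition 3.** By symmetry assume $x\ge y$. Put $e=x-y$ and $r=r_k$.

*Step 1: detach $R$.* Since $\beta(I\setminus R)\ge e$, there is a vector $0\le b\le\beta$ supported on $I\setminus R$ with total mass $e$. Set
$$\alpha'=\alpha\mathbf 1_R,\quad\beta'=\beta\mathbf 1_R+b,\quad\alpha''=\alpha-\alpha',\quad\beta''=\beta-\beta'.$$
Both $\alpha'$ and $\beta'$ have mass $x$. Write $G=G'+G''$ for the corresponding decomposition.

Outside $[a,1-a]$ we have $G'=0$. Inside, $G'\le x\le G$ almost everywhere, so $G$ and $G''$ are both nonnegative. Their negative parts therefore agree, and (1) gives
$$U_\star=(\alpha')^Tp+U_\star(\alpha'',\beta'').\tag{3}$$

*Step 2: orient the other states.* Apply Lemma A to $(\alpha'',\beta'')$, obtaining an index $j$. The inequality $G''(s)\ge0$ just below $s=1/2$ says that $\beta''(p\le1/2)\ge\alpha''(p\ge1/2)$. Hence $p_j\le1/2$.

Outside $R$, orient states $i\le j$ forward and the others in reverse. Keep all oppositely oriented pairs of this coupling; they attain $h_{il}$. The remaining pairs contain $j$ and have both indices at most $j$. Their total mass is $d\le2\mu$, and each has $h_{il}=p_i$. Uncouple them.

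The mass still to be coupled consists of:

- all mass of $R$ in both arms;
- $A$-mass $d$ and $B$-mass $d+e_-$ on forward states;
- $B$-mass $e_+$ on reverse states.

Here $e_-+e_+=e$ divides the mass of $b$ by orientation. All these states have risk at most $1/2$. By (3), it suffices to couple this mass so that paired states never both respond with $1$.

*Step 3: form an odd cycle of arcs.* Arrange positions $-k-1,\dots,k+1$ in a cycle, with the two end positions adjacent. On the seed circle $\mathbb R/\mathbb Z$ define
$$K_{-k-1}=[0,\tfrac12),\qquad K_{k+1}=[\tfrac12,1),\qquad K_m=\tfrac12+(m+k)r+[0,r)\quad(|m|\le k).$$
Since $(2k+1)r=k$, we have $K_k=[\frac12-r,\frac12)$. Adjacent positions therefore have disjoint arcs.

Put the uncoupled forward mass at position $-k-1$ and the uncoupled reverse mass at $k+1$. Their response events lie in the corresponding arcs. A state $i\in R$ placed at position $m$ will respond on a subarc of $K_m$ of length $p_i$. It remains to place $R$ and couple only adjacent positions.

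*Step 4: solve the divisible problem.* For now ignore $d$, and give position $m$ a fraction $t_m$ of $R$. It must send $t_mx$ and receive $t_my$. The end position $\pm(k+1)$ must also receive $e_\pm$. Put
$$\Sigma=\sum_{m=0}^{k+1}\lambda^m,\qquad\tau=\frac y{4\Sigma},\qquad f_m=\tau\{(\lambda+1)\lambda^m-1\}\ge\tau.$$
For $0\le m\le k$ and each sign, send $f_m$ from $\pm m$ to $\pm(m+1)$ and send $\tau$ back. The interior positions then balance with
$$t_0=2\tau/y,\qquad t_{\pm m}=\tau(\lambda+1)\lambda^{m-1}/y\quad(1\le m\le k).$$
Let $\theta=\sum_{|m|\le k}t_m$. The net and total outflows of the interior positions give
$$\theta e=2(f_k-\tau),\qquad\theta x\le4\tau(\Sigma-1)=y-4\tau.$$

At the end position $\pm(k+1)$ use the fraction
$$t_\pm=\frac{y+e_\mp}{x+y}-\frac\theta2.$$
These satisfy $t_++t_-=1-\theta$ and $t_\pm x\ge y/2-\theta x/2\ge2\tau$. Send the remaining supply $t_\pm x-\tau$ from each end position to the other. The end position $\pm(k+1)$ then receives
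$$t_\mp x-\tau+f_k=t_\mp x+\theta e/2=t_\pm y+e_\pm,$$
where the last equality uses $y+e_\mp=x-e_\pm$. All positions now balance, and every edge carries at least $\tau$ in each direction.

*Step 5: restore whole states.* Form a bipartite graph with one supply node and one demand node per position. Join each supply node to the demand nodes of its two neighbors. Because $2k+3$ is odd, this graph is a single cycle. Along it, the supply nodes occur in the cyclic order $m,m+2,m+4,\dots$, and so do the demand nodes.

Divide $[0,1]$ into consecutive intervals whose lengths are the fractions of Step 4, in this order. Assign $R_{t'}\setminus R_t$ to the position with interval $[t,t']$. In each arm the rounding errors sum to zero. By Lemma B, their sum over any cyclic interval has absolute value at most $4\mu$. Also restore the supply $d$ and demand $d$ at position $-k-1$.

Keep the flow on one edge of the bipartite cycle fixed, and correct the flows along the remaining path. The required change on an edge is, up to sign, the added supply minus the added demand on one side of it. Its absolute value is at most
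$$4\mu+4\mu+d\le10\mu\le\tau.$$
All corrected flows are thus nonnegative. Divide them proportionally among the states at each position. Every new pair has disjoint response events and contributes $p_i$. By (3), the resulting mechanism attains $U_\star$. ∎

**Proof of Theorem 2(a).** By symmetry assume $w(p\le1/2-\gamma)\ge1/2+\kappa$. Take $k=\lceil1/(4\gamma)-1/2\rceil$, so that $r_k\ge1/2-\gamma$. Let $a$ be the least risk with $w(p\le a)\ge1/2+\kappa/2$.

Then $a\le r_k$ and $w(I)\ge\kappa/2$. Overlap gives $\alpha(I),\beta(I)\ge\sigma:=\kappa/(1+\Lambda)$. For $a<s<1-a$,
$$G(s)\ge2w(p\le a)-1\ge\kappa\ge\sigma.$$
The mesh hypothesis implies $2\mu\le\sigma/2$. Adding states of $I$ one at a time therefore produces a set $R$ with $\sigma/2\le x+y\le\sigma$. Overlap gives $\lambda\le\Lambda$ and $\min(x,y)\ge\kappa/(8\Lambda^2)$. Finally,
$$\sum_{m=0}^{k+1}\lambda^m\le\frac{\Lambda^{k+2}}{\Lambda-1}\le\frac{\Lambda^{1/(4\gamma)+5/2}}{\Lambda-1}.$$
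Both hypotheses of Proposition 3 follow. ∎

## C A gain at exponentially small mesh

This appendix proves Theorem 2(b).

**The model.** Let $\ell$ be the largest integer with $2\gamma(2\ell+1)<1$. Then $\ell\ge1/(4\gamma)-3/2$, so $\Lambda^\ell\ge4$. Choose $\gamma'>\gamma$ with $2\gamma'(2\ell+1)<1$.

The interval $[\Lambda^\ell/2,\Lambda^\ell)$ contains two consecutive integers. At least one of them, say $N\ge2$, has $N/(1+\Lambda)\notin\mathbb Z$. Put $b=1/2-\kappa$ and $e=2\kappa(1-1/\Lambda)$. Use three classes, dividing the masses of each class equally among its states.

| Class | Number of states | Risk | Total $\alpha$ | Total $\beta$ |
|---|---|---|---|---|
| $D$ | $M$ | $1/2-\gamma'$ | $b$ | $b+e$ |
| $F$ | $N$ | $1/2-\gamma$ | $2\kappa$ | $2\kappa/\Lambda$ |
| $E$ | $M+1$ | $1/2+\gamma'$ | $b$ | $b$ |

Since $2\kappa\le b$, we have $e\le(\Lambda-1)b$, and overlap holds. The margin holds because $w(D\cup F)=1/2+\kappa$. For large $M$ the mesh is at most $2\kappa/N\le4\kappa\Lambda^{-\ell}$, which is within the stated bound.

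**The optimal couplings.** Consider any coupling attaining $U_\star$, and apply the nesting condition from the proof of Lemma A.

For $s\in(1/2-\gamma',1/2-\gamma)$, the events $\{S^A\notin D\}$ and $\{S^B\notin E\}$ are nested and have equal mass. They therefore coincide. For $s\in(1/2+\gamma,1/2+\gamma')$, nesting gives $\{S^A\in E\}\subseteq\{S^B\in D\}$.

The flows between classes are consequently forced: mass $b$ goes from $D$ to $E$, mass $b$ from $E$ to $D$, mass $e$ from $F$ to $D$, and mass $2\kappa/\Lambda$ stays within $F$. Coupling that last part cyclically avoids the diagonal. Hence $U_{\rm pair}=U_\star$.

**A forced common response.** Suppose a mechanism $(C,Q)$ attains $U_\star$. Every supported pair then attains $h_{il}$. Since $h_{ii}>0$, there are no diagonal pairs, and supported pairs satisfy
$$\Pr(Z_i=Z_l)=|p_i+p_l-1|.\tag{4}$$
The support of the flow from $D$ to $E$ is connected. Indeed, a component with $u$ rows and $v$ columns satisfies $u/M=v/(M+1)$, which forces $u=M$. By (4), responses are complementary along its edges. All states of $D$ thus have the same response almost surely.

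Contract $D$ to one vertex $o$. Let $\Gamma$ be the undirected graph on $F\cup\{o\}$ formed by the supported pairs whose first state is in $F$. By (4), every edge has agreement probability at most $2\gamma'$.

**A short odd cycle.** Suppose $\Gamma$ is bipartite. Let $X$ be the states of $F$ on the side of $o$, and let $X'=F\setminus X$. All $A$-mass of $X$ goes to $X'$, and all $B$-mass of $X'$ comes from $X$. Thus $\Lambda|X|=|X'|$ and $N=(1+\Lambda)|X|$, contrary to the choice of $N$.

Let $F_t$ be the set of states at distance greater than $t$ from $o$, including those at infinite distance. For $t\ge1$, all $A$-mass of $F_t$ goes into $F_{t-1}$. Hence $\Lambda|F_t|\le|F_{t-1}|$ and
$$|F_\ell|\le N\Lambda^{-\ell}<1.$$
Every vertex is therefore within distance $\ell$ of $o$.

Since $\Gamma$ is not bipartite, some edge joins vertices at equal distance from $o$. This gives a closed walk of odd length at most $2\ell+1$. Every binary vector agrees on at least one edge of that walk, so
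$$1\le2\gamma'(2\ell+1)<1,$$
a contradiction. The maximum defining $U$ is attained by compactness, and therefore $U<U_{\rm pair}$. ∎

## D One-sided risks and computation

**Proof of Theorem 4(a).** For $\mu\ge1/2$, apply Theorem 1. Otherwise start from single states and repeatedly merge the two lightest groups until three remain. Every group has pooled mass at most $1/2$, so the groups admit a coupling with zero diagonal. Place each group's response events in its own third of the seed circle. Harm then equals $\alpha^Tp$, which is an upper bound on $U_{\rm pair}$. ∎

**Proof of Theorem 4(b).** First set every risk equal to $r_k$. Proposition 3 applies with $a=r_k$, $R=[n]$ and $x=y=1$. It gives harm $r_k$, so the event $Y^A=Y^B=1$ has probability zero. Now retain each positive response $Z_i$ independently with probability $p_i/r_k$. The risks become $p$ and that event remains null, so harm is $\alpha^Tp$.

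For uniform $\alpha=\beta$ and constant risk $p$, one has $U=\min\{p,1-p,\lfloor n/2\rfloor/n\}$ [1, Appendix E]. With $n=2k-1\ge3$ and $p=r_k$, this gives $U=r_{k-1}<r_k=U_{\rm pair}$. ∎

**Proof of Theorem 4(c).** An instance of 3-PARTITION consists of integers $a_1,\dots,a_{3q}\in(T/4,T/2)$ with sum $qT$. Deciding whether they split into $q$ groups of sum $T$ is NP-hard even for polynomially bounded $T$ [8].

Put $k=2q$ and $n=4q+1$, and give every state risk $r_k=k/n$. In units of $1/(nT)$, take the following masses $(\alpha_i,\beta_i)$:

- $q$ separator states with masses $(2T,0)$;
- one item state with masses $(T-a_u,T+a_u)$ for each $u$;
- one neutral state with masses $(T,T)$.

The pooled law is uniform, and $U_{\rm pair}=r_k$.

Consider a coupling supported on the edges of an $n$-cycle. Consecutive edges together carry $2T$. Since $n$ is odd, each carries $T$. Label the states along the cycle, and let $f_i\in[0,T]$ be the flow from $i$ to $i+1$. The marginal constraints are exactly
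$$f_i-f_{i-1}=\alpha_i-T.$$
Thus $f$ rises from $0$ to $T$ at every separator and falls by $a_u$ at item $u$. Such flows exist if and only if the items between consecutive separators sum to $T$.

A 3-partition therefore provides such a coupling. Give the states consecutive arcs of length $r_k$ on the seed circle. They close up because $nr_k=k$, so $U=r_k$.

Suppose instead that no 3-partition exists. Choose an optimal mechanism with $C$ a vertex of the transportation polytope. Its entries are integer multiples of $1/(nT)$. Its support graph is not bipartite, since the two sides would have equal pooled mass and $n$ is odd.

If the shortest odd cycle had length $n$, it would have no chord and would be the whole graph. That would yield a 3-partition. Hence there is an odd cycle, possibly a loop, of length $2t+1$ with $t<k$.

The number of its edges with both responses equal to $1$ is at least $\sum Z_i-t$, where the sum is over its vertices. The expectation of this number is at least $(2t+1)k/n-t\ge1/n$. Therefore
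$$r_k-U=\sum_{i,l}C_{il}\,\mathbb E[Z_iZ_l]\ge\frac1{n^2T}.$$
This inverse-polynomial gap proves both claims. ∎

## E Random models and stage dependence

**Proof of Corollary 5.** In the unsorted labeling, write $\alpha_i=\xi_i/\sum_l\xi_l$ and $\beta_i=\xi_i'/\sum_l\xi_l'$ with independent unit exponentials. Then $\mu=O_P(\log n/n)$.

The functions $\xi(\mathbf 1\{p>s\}-1+s)$ and $\xi'(\mathbf 1\{p<1-s\}-1+s)$, indexed by $s$, are centered. They form VC-type classes with square-integrable envelopes, and such classes are Donsker [10, Sections 2.5–2.6]. Hence $\sqrt n\,G$ converges weakly, in the uniform norm, to a continuous centered Gaussian process $W$ with
$$\operatorname{Var}W(1/2)=\tfrac14\mathbb E(\xi+\xi')^2>0.$$

Fix $\varepsilon>0$. There are $c>0$ and $0<\eta<1/2$ such that $|W|>c$ throughout $[1/2-\eta,1/2+\eta]$ with probability greater than $1-\varepsilon$. For large $n$, with probability at least $1-2\varepsilon$, either $G>c/\sqrt n$ throughout this interval or $G<-c/\sqrt n$ throughout it.

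Put $a=1/2-\eta$ and fix $k$ with $r_k>a$. Let $R$ be the first $\lfloor c\sqrt n/2\rfloor$ states of $I$. By the law of large numbers, $\sqrt n\,x$ and $\sqrt n\,y$ tend in probability to $c/2$. Also $\alpha(I)$ and $\beta(I)$ tend to $r_k-a>0$.

Outside an event of vanishing probability, Proposition 3 therefore applies when $G$ is positive on the interval. When $G$ is negative, it applies after complementing the risks. Since $\varepsilon$ was arbitrary, the claim follows. ∎

**Proof of Proposition 6.** Choose a vertex $C$ attaining $U_{\rm pair}$. Its support is a forest on the row and column nodes, so any $m$ states span at most $2m-1$ supported pairs. Every subgraph of the undirected off-diagonal support graph thus has a vertex of degree at most three. The graph is therefore four-colorable.

There are three ways to split four colors into two pairs. Each split defines a response, with one pair of colors forward and the other reverse. Each edge is separated by exactly two splits. Choosing a split uniformly, independently of the states, gives harm
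$$\tfrac23U_{\rm pair}+\tfrac13\sum C_{il}(p_i-p_l)_+\ge\tfrac23U_{\rm pair}+\tfrac13L.$$

For the second claim, label each state pair by the split that fails to separate it, labeling diagonal pairs arbitrarily. Let $c_t$ be the mass with label $t$. Given the pair, choose one of the other two splits uniformly, and draw $V$ independently. Harm is $U_{\rm pair}$. Conditional on the pair, $Z$ still has mean $p$, so both tables are preserved.

Split $t$ has marginal probability $(1-c_t)/2\le1/2$. The product of the laws of the pair and the split therefore exceeds their joint law only where the split equals the label. The total variation distance between them is
$$\sum_{t=1}^3\frac{c_t(1-c_t)}2\le\frac13.$$
Passing from the split and $V$ to $Z$ cannot increase this distance.

Finally, three uniform half-risk states have $L=0$, $U=1/3$ and $U_{\rm pair}=1/2$. Their largest harm at budget $\rho$ is $\min\{1/2,1/3+\rho/2\}$ [1, Theorem 5]. Both constants are therefore optimal. ∎
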